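\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}_{2,1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pt}{\mathbin{\hat\otimes}}
\newcommand{\jt}{\mathbin{\check\otimes}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Sharp entropy estimates between projective and injective tensor products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for low-rank recovery with tensor-norm regularizers can be derived by covering the projective unit ball of $X\otimes Y$ in the injective norm. For the two pairs that model matrix completion and column-wise sketching, Lee, Srinivasa, Junge and Romberg bounded the resulting entropy integral by $\sqrt{\dim X+\dim Y}$ times a logarithmic factor. We ask which other pairs behave in this way. We determine, up to constants depending on $p$ and $q$, every entropy number of the identity from $\ell_p^n\pt\ell_q^n$ to $\ell_p^n\jt\ell_q^n$ for all $1\le p,q\le\infty$. The entropy integral has square-root growth, up to logarithms, exactly when $|1/p-1/q|\le1/2$, and we find the exact power of the logarithm in every case. We also show that the covering rate of the sketching pair holds for a Banach space $Y$ and all partners $X$ if and only if $Y$ is a weak Hilbert space. Some uniform rate holds if and only if $Y$ has nontrivial type.
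\end{abstract}

\section{Introduction}

We consider the covering of the projective unit ball of a tensor product by small injective balls. For finite-dimensional real normed spaces $X,Y$ and $T\in X\otimes Y$, the two norms are
\[
\|T\|_\wedge=\inf\Big\{\sum_l\|x_l\|\|y_l\|: T=\sum_l x_l\otimes y_l\Big\},
\qquad
\|T\|_\vee=\sup_{f\in B_{X^*},\,g\in B_{Y^*}}T(f,g),
\]
with unit balls $B_\wedge\subset B_\vee$. Let $e_k(X,Y)$ be the infimum of all $\epsilon$ such that $2^{k-1}$ translates of $\epsilon B_\vee$ cover $B_\wedge$. This is the accuracy with which an average of normalized rank-one matrices can be stored in $k-1$ bits, if all values of its bilinear form must be recovered.

Lee, Srinivasa, Junge and Romberg \cite{LSJR} based their analysis of low-rank recovery from local measurements on the entropy integral
\[
\cE(X,Y)=\sum_{k\ge1}\frac{e_k(X,Y)}{\sqrt k}.
\]
For the pairs $(\ell_\infty^m,\ell_\infty^n)$ and $(\ell_2^m,\ell_\infty^n)$, they proved \cite[Propositions~5.2 and~5.4]{LSJR} that
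\begin{equation}\label{eq:source}
\cE(X,Y)\le C\sqrt{m+n}\,\log^{3/2}(m+n).
\end{equation}
In these examples, $B_\wedge$ behaves like a body whose dimension is the number of parameters of a rank-one matrix. We ask which pairs have this property, and what the true order of $e_k(X,Y)$ is.

\subsection{Entropy numbers for pairs of $\ell_p$ spaces}

Our main result answers both questions for $\ell_p^n\otimes\ell_q^n$. By symmetry we may assume that $p\le q$. Throughout the paper we put
\[
u=1-\frac1p,\qquad v=\frac1q,\qquad \alpha=\min(u,v),\qquad \beta=\max(u,v).
\]

\begin{theorem}\label{thm:main}
Let $1\le p\le q\le\infty$, $n\le k\le n^2$, and $s=k/n$. Then
\begin{equation}\label{eq:main}
e_k(\ell_p^n,\ell_q^n)\asymp s^{-1/2-\alpha}+n^{-\alpha}s^{-\beta},
\end{equation}
except when $p=q\in\{1,\infty\}$, in which case
\begin{equation}\label{eq:corner}
e_k(\ell_p^n,\ell_q^n)\asymp\min\bigg(1,\sqrt{\frac{\log(en/s)}{s}}\bigg).
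\end{equation}
In all cases $e_k\asymp1$ for $k\le n$, and $e_k\asymp2^{-k/n^2}e_{n^2}$ for $k\ge n^2$. The implied constants depend only on $p$ and $q$.
\end{theorem}

\noindent\textbf{Exponents on the same side of $2$.} Here $\beta\ge1/2$, and the first term of \eqref{eq:main} dominates. Away from the endpoints, the decay is strictly faster than the rate $s^{-1/2}$ produced by Maurey's empirical method.

\medskip\noindent\textbf{Exponents on opposite sides of $2$.} For $1<p<2<q<\infty$, the power law changes at an intermediate value of $k$. For example, take $1/p+1/q=1$. The unit ball of nuclear operators on $\ell_q^n$, measured in the operator norm, then has entropy numbers
\[
e_k\asymp (n/k)^{1/2+1/q}+k^{-1/q},\qquad n\le k\le n^2,
\]
with a transition at $k=n^{1+2/q}$.

\subsection{The entropy integral}

Summing Theorem~\ref{thm:main} shows exactly how far \eqref{eq:source} extends.

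\begin{cor}\label{cor:int}
If $|1/p-1/q|>1/2$, then $\cE(\ell_p^n,\ell_q^n)\asymp n^{|1/p-1/q|}$. Otherwise
\[
\cE(\ell_p^n,\ell_q^n)\asymp
\begin{cases}
\sqrt n&\text{if neither exponent lies in }\{1,\infty\},\\
\sqrt n\,\log(2n)&\text{if exactly one does},\\
\sqrt n\,\log^{3/2}(2n)&\text{if both do}.
\end{cases}
\]
\end{cor}

Thus \eqref{eq:source} is sharp for square matrix completion. It is not sharp for column-wise sketching, where we obtain the order for every shape.

\begin{cor}\label{cor:mixed}
For $\max(m,n)\le k\le mn$, we have $e_k(\ell_2^m,\ell_\infty^n)\asymp\sqrt{(m+n)/k}$. Moreover,
\[
\cE(\ell_2^m,\ell_\infty^n)\asymp\sqrt{m+n}\,\log\big(2\min(m,n)\big).
\]
\end{cor}

Inserting this estimate into the proof of the restricted isometry bound \cite[Lemma~6.1]{LSJR} replaces $\log^3(d_1+d_2)$ there by $\log^2(2\min(d_1,d_2))$.

\subsection{Spaces that can be paired with an arbitrary space}

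We next prescribe one factor and leave the other free. For a real Banach space $Y$ and an integer $s\ge1$, let
\[
\delta_Y(s)=\sup_{X,E}\,e_{s(\dim X+\dim E)}(X,E),
\]
where $X$ ranges over all finite-dimensional normed spaces and $E$ over the finite-dimensional subspaces of $Y$.

\begin{theorem}\label{thm:general}
\emph{(a)} $\delta_Y(s)\to0$ as $s\to\infty$ if and only if $Y$ has type $P$ for some $P>1$.

\emph{(b)} $\delta_Y(s)=O(s^{-1/2})$ if and only if $Y$ is a weak Hilbert space.
\end{theorem}

In particular, the bound $e_k\lesssim\sqrt{(m+n)/k}$ of Corollary~\ref{cor:mixed} remains true, with an absolute constant, when $\ell_\infty^n$ is replaced by any $n$-dimensional space.

\subsection{Summary of contributions and related work}

Theorem~\ref{thm:main} is a tensor product counterpart of Sch\"utt's formula for the entropy numbers of $\ell_p^n\to\ell_q^n$ \cite{Sch84}. Three of its cases have close predecessors. The case $p=q=2$ is contained in the work of Hinrichs, Prochno and Vyb\'iral on Schatten classes \cite{HPV}. By Grothendieck's inequality, the case $p=q=\infty$ is essentially the problem of compressing inner products, solved by Alon and Klartag \cite{AK}. The case $p=q=1$ is an additive relative of sketching graph cuts \cite{CKST}. We include proofs of these three cases for completeness.

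Volumes of projective and injective balls, which govern the range $k\ge n^2$, were estimated by Sch\"utt \cite{Sch82}. See \cite{GPSTW} for triple products. Carl and Defant \cite{CD} studied approximation quantities of identities between such tensor products and Euclidean space. The norm of the inverse of our identity map is the subject of \cite{NPS}. To our knowledge, the order of $e_k$ for $n\ll k\ll n^2$ was not known for the remaining exponents, and the threshold in Corollary~\ref{cor:int} and the characterizations in Theorem~\ref{thm:general} are new.

When $p$ and $q$ are on the same side of $2$, we combine Maurey's method \cite{Carl} with a dual argument in the spirit of \cite{BPST,Zhang}. This gives only $s^{-\alpha-\beta}$ when $1<p<2<q<\infty$, and our main contribution is the argument for that range. We show that $O(k)$ bits suffice to specify an ellipsoid which contains all columns of $T$ and has decaying semiaxes. The proof applies the lower barrier of Batson, Spielman and Srivastava \cite{BSS} to each level set of a random vector in $L_p$. We then cover the matrices whose columns lie in this ellipsoid, by truncating the test vectors at a different height along each axis. Change of density and the sampling of zonoids are borrowed from the theory of embeddings into $\ell_p^n$ \cite{BLM}. Theorem~\ref{thm:general} relies on Pisier's theory of weak Hilbert spaces \cite{PisWH,PisBook}, and its determinant argument is of a kind familiar from the study of Grothendieck numbers \cite{Geiss}.

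Section~\ref{sec:prelim} collects the tools. The upper bounds are proved in Sections~\ref{sec:type} and~\ref{sec:opp}. Section~\ref{sec:lower} gives matching lower bounds and completes the proofs of Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:general} treats general Banach spaces, and Section~\ref{sec:disc} lists open questions.

\section{Notations and preliminaries}\label{sec:prelim}

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $p$ and $q$, and in Section~\ref{sec:general} on $Y$. They never depend on a dimension. We write $|\cdot|$ for the Euclidean norm, $q'$ for the conjugate exponent, and $\xi$ for a standard Gaussian vector. The space $L_r^d$ is $\R^d$ with the $L_r$ norm of the uniform probability measure, and $\langle f,h\rangle=d^{-1}\sum_if_ih_i$. On a Euclidean space, $w\otimes w$ also denotes the operator $f\mapsto\langle w,f\rangle w$.

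\subsection{Entropy numbers}

For a set $S$, a seminorm $\|\cdot\|$, and real $k\ge1$, let $e_k(S,\|\cdot\|)$ be the infimal radius of a cover of $S$ by at most $2^{k-1}$ balls. We use the following elementary rules without further comment:
\[
e_{k+l}(S+S')\le e_k(S)+e_l(S'),\qquad
e_{k+l}(S,\|\cdot\|)\le e_k(S,\|\cdot\|_Z)\,e_l(B_Z,\|\cdot\|).
\]
Taking a union of $2^l$ sets raises the index by $l$. The centers of a cover can be moved into $S$ at the cost of doubling the radius.

The unit ball of an $N$-dimensional space has an $\epsilon$-net of size at most $(1+2/\epsilon)^N$. Hence, if $\dim X=m$ and $\dim Y=n$, then
\begin{equation}\label{eq:tail}
e_k(X,Y)\lesssim2^{-k/(mn)}e_{mn}(X,Y),\qquad k\ge mn.
\end{equation}

\subsection{Tensor norms, type and convexity}

The injective norm is preserved by isometric embeddings of the factors, and $X\jt Y$ is the dual of $X^*\pt Y^*$. Every $T\in B_\wedge$ can be written as $\E\,x\otimes y$, where the random pair $(x,y)\in B_X\times B_Y$ takes finitely many values.

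Fix a $1/2$-net $\cD_X\subset B_X$ with at most $5^{\dim X}$ points. Then $B_X\subset2\conv\cD_X$, and therefore
\begin{equation}\label{eq:dict}
B_\wedge\subset4\conv(\cD_X\otimes\cD_Y),\qquad
\|T\|_\vee\le4\max_{\psi\in\cD_{X^*}\otimes\cD_{Y^*}}\psi(T).
\end{equation}
If $T_j$ denotes the $j$th column of $T$, then Khintchine's inequality and duality give
\begin{equation}\label{eq:khin}
\sum_j|T_j|\le\sqrt2\,\|T\|_{\ell_1\jt\ell_1},\qquad
\|T\|_{\ell_\infty\pt\ell_\infty}\le\sqrt2\,\max_j|T_j|.
\end{equation}
The same inequalities hold for rows.

The type constant $\tau_P(Z)$ is the least $\tau$ such that $\E\|\sum\varepsilon_lz_l\|\le\tau(\sum\|z_l\|^P)^{1/P}$ for all finite sequences in $Z$, where the $\varepsilon_l$ are independent random signs. The space $Z$ is \emph{$Q$-uniformly convex} with constant $\kappa>0$ if
\begin{equation}\label{eq:uc}
\Big\|\frac{a+b}2\Big\|^Q+\kappa^Q\Big\|\frac{a-b}2\Big\|^Q\le\frac{\|a\|^Q+\|b\|^Q}2,\qquad a,b\in Z.
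\end{equation}
For $1<p,q<\infty$, the space $\ell_p(\ell_q)$ has type $\min(p,q,2)$ and is $\max(p,q,2)$-uniformly convex. See \cite[Section~1.f]{LT}, and \cite{BCL} for the form \eqref{eq:uc}.

\subsection{Gaussian estimates}

The dual Sudakov inequality \cite{PT} states that, for every seminorm $\rho$ on $\R^N$,
\begin{equation}\label{eq:sud}
e_k(B_{\ell_2^N},\rho)\lesssim k^{-1/2}\,\E\rho(\xi).
\end{equation}
Krahmer, Mendelson and Rauhut \cite[Section~3]{KMR} proved that a set $\mathcal Q$ of matrices satisfies
\[
\E\sup_{Q\in\mathcal Q}|Q\xi|\lesssim\sup_{Q\in\mathcal Q}\|Q\|_{\rm F}+\gamma_2(\mathcal Q),
\]
where $\gamma_2$ is Talagrand's functional for the spectral norm. Suppose that $\mathcal Q=\{Q_g:g\in G\}$, where $G\subset\R^d$ is bounded and $\|Q_g-Q_{h}\|\le\lambda|g-h|$. The majorizing measure theorem \cite{Tal} then gives
\begin{equation}\label{eq:kmr}
\E\sup_{g\in G}|Q_g\xi|\lesssim\sup_{g\in G}\|Q_g\|_{\rm F}+\lambda\,\E\sup_{g\in G}\sum_{j\le d}g_j\xi_j.
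\end{equation}

\section{Entropy estimates via type and uniform convexity}\label{sec:type}

In this section, $s$ is a positive integer and $N=\dim X+\dim Y$. We first factor the identity through an intermediate norm.

\begin{lemma}\label{lem:two}
Let $Z$ be the space $X\otimes Y$ with some norm.

\emph{(a)} If $\|\cdot\|_Z\le\|\cdot\|_\wedge$, then $e_{CNs}(B_\wedge,\|\cdot\|_Z)\le8\tau_P(Z)s^{1/P-1}$.

\emph{(b)} If $\|\cdot\|_\vee\le\|\cdot\|_Z$ and $Z$ satisfies \eqref{eq:uc}, then $e_{CNs}(B_Z,\|\cdot\|_\vee)\le8\kappa^{-1}s^{-1/Q}$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dict}, every $T\in B_\wedge$ is the mean of a random element of $4\cD_X\otimes\cD_Y$. By symmetrization, the average of $s$ independent copies has expected distance at most $8\tau_P(Z)s^{1/P-1}$ from $T$. There are at most $5^{Ns}$ such averages.

(b) Let $T\in B_Z$, $\epsilon=2\kappa^{-1}s^{-1/Q}$, and $K_0=B_Z$. Given a closed convex set $K_l\ni T$, let $T_l$ be its unique point of least norm. Stop if $\|T-T_l\|_\vee\le4\epsilon$. Otherwise \eqref{eq:dict} provides $\psi_l\in\cD_{X^*}\otimes\cD_{Y^*}$ such that $T$ belongs to
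\[
K_{l+1}=\{S\in K_l:\psi_l(S-T_l)\ge\epsilon\}.
\]
We have $\|T_{l+1}-T_l\|_Z\ge\psi_l(T_{l+1}-T_l)\ge\epsilon$. The midpoint of $T_l$ and $T_{l+1}$ lies in $K_l$, so its norm is at least $\|T_l\|_Z$. Hence \eqref{eq:uc} gives
\[
\|T_{l+1}\|_Z^Q\ge\|T_l\|_Z^Q+2/s,
\]
and the procedure stops within $s$ steps. The final point is determined by the sequence $(\psi_l)$, so it takes at most $2\cdot5^{Ns}$ values.
\end{proof}

\begin{prop}\label{prop:same}
If $1<p\le q<\infty$, then
\[
e_{C(m+n)s}(\ell_p^m,\ell_q^n)\lesssim s^{-\min(u,1/2)-\min(v,1/2)}.
\]
The same bound holds for $p=1$ and $1<q<\infty$.
\end{prop}

\begin{proof}
For $p>1$, the norm of $Z=\ell_p^m(\ell_q^n)$ lies between the injective and projective norms. Multiply the two estimates of Lemma~\ref{lem:two}.

For $p=1$, the rows $R_i$ of $T\in B_\wedge$ satisfy $\sum_i\|R_i\|_q\le1$. Choose positive integers $a_i\ge m\|R_i\|_q$ with sum $2m$. There are at most $4^m$ such vectors $a$. The norm
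\[
\|T\|_Z=\Big(\sum_i\frac{2m}{a_i}\|R_i\|_q^2\Big)^{1/2}
\]
dominates the injective norm by the Cauchy--Schwarz inequality, and it is at most $2$ on the given $T$. As $Z$ is isometric to $\ell_2^m(\ell_q^n)$, Lemma~\ref{lem:two}(b) gives the bound $s^{-\min(v,1/2)}$ for each $a$.
\end{proof}

When one factor is $\ell_\infty^n$, sampling rank-one tensors loses a factor $\sqrt{\log n}$. We avoid the loss by sampling only the other factor and choosing the signs afterwards.

\begin{prop}\label{prop:infty}
If $\dim X=m$, then $e_{C(m+n)s}(X,\ell_\infty^n)\le8\tau_P(X)s^{1/P-1}$.
\end{prop}

\begin{proof}
The injective norm is the largest $X$-norm of a column. The columns of $T\in B_\wedge$ can be written as $T_j=2\E\,y_jx$, where $x\in\cD_X$ and $|y_j|\le1$. Put $\eta=\tau_P(X)s^{1/P-1}$, and let $x_1,\dots,x_s$ be independent copies of $x$. Symmetrization and the contraction principle yield
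\[
\E\sup_{f\in B_{X^*}}\Big(\E|f(x)|-\frac1s\sum_l|f(x_l)|\Big)\le\frac2s\,\E\Big\|\sum_l\varepsilon_lx_l\Big\|\le2\eta.
\]
Fix a sample for which the supremum is at most $2\eta$. Then
\[
f(T_j)\le\frac2s\sum_l|f(x_l)|+4\eta\|f\|\qquad\text{for all $f$ and $j$.}
\]
By separation, each $T_j$ is within $4\eta$ of a point $\frac2s\sum_l\theta_lx_l$ with $\theta\in[-1,1]^s$. Replace the $\theta_l$ by independent signs with means $\theta_l$. By symmetrization, this moves the point by at most $4\eta$ in expectation. Hence every column is within $8\eta$ of some $\frac2s\sum_l\pm x_l$. The sample and the signs of all columns can be chosen in at most $5^{ms}2^{ns}$ ways.
\end{proof}

\section{Entropy estimates for $p<2<q$}\label{sec:opp}

This section proves the following bound.

\begin{prop}\label{prop:opp}
Let $1<p<2<q<\infty$, and let $1\le s\le n$ be an integer. Then
\[
e_{Cns}(\ell_p^n,\ell_q^n)\lesssim s^{-1/2-u}+s^{-1/2-v}+n^{-v}s^{-u}+n^{-u}s^{-v}.
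\]
\end{prop}

\subsection{A small family of ellipsoids}

We need a version of Maurey's method for the order of quadratic forms. Its proof, by the barrier argument of \cite{BSS}, is given in Appendix~\ref{app:bss}.

\begin{lemma}\label{lem:bss}
Let $w$ be a random vector with values in a finite subset $\cD$ of a Euclidean unit ball. For every integer $N\ge1$, there are $w_1,\dots,w_N\in\cD$ such that
\[
\E\,w\otimes w\preceq\frac3N\Big(I+\sum_{l=1}^Nw_l\otimes w_l\Big).
\]
\end{lemma}

Specifying a general orthonormal basis of $\R^d$ takes on the order of $d^2$ bits. The next lemma shows that $O(ds)$ bits suffice for our purpose.

\begin{lemma}\label{lem:ell}
Let $1<p<2$ and $s\ge1$. There is a family of at most $2^{Cds}$ orthonormal bases of $L_2^d$ with the following property. Suppose that a random vector $x$ satisfies $\|x\|_{L_p^d}\le1$ and $\E|x_i|^p\le2$ for all $i$. Then some basis $(h_t)$ of the family satisfies
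\begin{equation}\label{eq:ell}
\E\langle x,f\rangle^2\le C\sum_{t=1}^d\big(t^{-2u}+s^{-1}\big)\langle f,h_t\rangle^2\qquad\text{for all }f.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Level sets.} Let $K$ range over the powers of two in $[1,d]$. Since $|x_i|^p\le d$, the sets
\[
I_1=\{i:|x_i|^p<2\},\qquad I_K=\{i:K\le|x_i|^p<2K\}\quad(K\ge2)
\]
partition the coordinates. The random weights $b_K=K|I_K|/d$ satisfy $b_K\le1$ and $\sum_Kb_K\le2$. Let $z_K=b_K^{-1/2}x\mathbf 1_{I_K}$, with $z_K=0$ if $I_K$ is empty, and put $\Sigma_K=\E\,z_K\otimes z_K$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:levels}
\E\,x\otimes x\preceq2\sum_K\Sigma_K.
\end{equation}
The vector $z_K$ has at most $d/K$ nonzero entries, and
\[
\|z_K\|_{L_2}^2\le(2K)^{2/p}/K\le4K^{1-2u}.
\]
By Markov's inequality, $\mathbb P(i\in I_K)\le2/K$ for every $i$. Consequently
\begin{equation}\label{eq:op}
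\E\langle z_K,f\rangle^2\le4K^{1-2u}\,\E\|f\mathbf 1_{I_K}\|_{L_2}^2\le8K^{-2u}\|f\|_{L_2}^2.
\end{equation}

\emph{Selection.} Let $\cD_K$ be a union of $1/2$-nets of the unit balls of all coordinate subspaces of $L_2^d$ of dimension $\lfloor d/K\rfloor$. We can arrange that $\log|\cD_K|\le(d/K)\log(5eK)$. Since $z_K\in4K^{1/2-u}\conv\cD_K$, Jensen's inequality gives $\Sigma_K\preceq16K^{1-2u}\,\E\,w\otimes w$ for some random $w\in\cD_K$. Apply Lemma~\ref{lem:bss} with $N_K=\lceil sK^{1-u}\rceil$. It yields
\begin{equation}\label{eq:dom}
\Sigma_K\preceq48\big(K^{1-2u}R_K+K^{-u}s^{-1}I\big),
\end{equation}
where $R_K$ is an average of $N_K$ operators $w\otimes w$ with $w\in\cD_K$. In particular, $\tr R_K\le1$. The logarithm of the number of possible sequences $(R_K)$ is at most
\[
\sum_KN_K\log|\cD_K|\le2ds\sum_KK^{-u}\log(5eK)\le Cds.
\]

\emph{Truncation of the spectrum.} Let $P_K$ be the spectral projection of $R_K$ for the eigenvalues larger than $1/K$, and put
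\[
S_K=K^{-2u}P_K+K^{1-2u}R_K(I-P_K).
\]
Then $\|S_K\|\le K^{-2u}$ and $\tr S_K\le K^{1-2u}$. We have
\[
\Sigma_K\preceq2P_K\Sigma_KP_K+2(I-P_K)\Sigma_K(I-P_K).
\]
Estimate the first term by \eqref{eq:op} and the second by \eqref{eq:dom}. This gives $\Sigma_K\preceq96(S_K+K^{-u}s^{-1}I)$. With $S=\sum_KS_K$, it follows from \eqref{eq:levels} that $\E\,x\otimes x\preceq C(S+s^{-1}I)$.

Since $0<u<1/2$, the $t$th largest eigenvalue of $S$ is at most
\[
\frac1t\sum_{K\le t}\tr S_K+\sum_{K>t}\|S_K\|\lesssim t^{-2u}.
\]
Thus an ordered eigenbasis of $S$ satisfies \eqref{eq:ell}. As $S$ depends only on $(R_K)$, fixing one eigenbasis for each such sequence gives the family.
\end{proof}

\subsection{Matrices with columns in an ellipsoid}

For $\sigma\ge0$, let $\cM_\sigma$ be the set of $d\times d$ matrices $M$ such that $\sum_tt^{2\sigma}M_{tj}^2\le1$ for every column $j$. Let $G$ be the unit ball of $L_{q'}^d$, and define
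\[
\|M\|_\star=\sup_{g\in G}\,|d^{-1}Mg|.
\]

\begin{lemma}\label{lem:cols}
Let $0\le\sigma<1/2$ and $2<q<\infty$, and let $1\le s\le d$ be an integer. Then, with constants depending on $\sigma$ and $q$,
\[
e_{Cds}(\cM_\sigma,\|\cdot\|_\star)\lesssim s^{-1/2-\sigma}+\Delta,\qquad\text{where }\ \Delta=\max(d^{-v}s^{-\sigma},\,d^{-\sigma}s^{-v}).
\]
\end{lemma}

\begin{proof}
Put $k=ds$. A power function attains its maximum over an interval at an endpoint, so
\begin{equation}\label{eq:hyp}
L^{-v}(k/L)^{-\sigma}\le\Delta\qquad\text{for }s\le L\le d.
\end{equation}
For $g\in G$, write $L_j=|g_j|^{q'}$. Then $\sum_jL_j\le d$ and $|g_j|=L_j^{1-v}$.

\emph{Truncation of the test vectors.} Let $g^{(t)}$ be obtained from $g$ by clipping each coordinate to the interval $[-(k/t)^{1-v},(k/t)^{1-v}]$. Define a seminorm by
\[
\rho(M)=\sup_{g\in G}\bigg(\sum_{t=1}^d\Big(\frac1d\sum_jM_{tj}g_j^{(t)}\Big)^2\bigg)^{1/2}.
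\]
We have $g_j^{(t)}\ne g_j$ only if $t>k/L_j$. As $t\le d$, this requires $L_j>s$. For $M\in\cM_\sigma$, the triangle inequality over the columns and \eqref{eq:hyp} give
\[
\|M\|_\star\le\rho(M)+\sup_{g\in G}\frac1d\sum_{j:L_j>s}L_j^{1-v}(k/L_j)^{-\sigma}\le\rho(M)+\Delta.
\]
Since $\cM_\sigma$ is convex and symmetric, $\|M-M'\|_\star\le\rho(M-M')+2\Delta$ for all $M,M'\in\cM_\sigma$. It therefore suffices to cover $\cM_\sigma$ with respect to $\rho$.

\emph{Reduction to a Gaussian average.} Consider the ellipsoids
\[
\cF=\Big\{M:\sum_{t,j}t^{2\sigma}M_{tj}^2\le1\Big\},\qquad
\cF'=\Big\{M:\sum_{t,j}\max(t,s)^{2\sigma}M_{tj}^2\le1\Big\}.
\]
Then $\cM_\sigma\subset\sqrt d\,\cF$ and $\cF'\subset\cF$. The weights differ only in the first $s$ rows, and there the ratio of the volumes is $(s^s/s!)^{\sigma d}\le e^k$. A volume argument in these $k$ coordinates covers $\cF$ by $(3e)^k$ translates of $\sqrt2\,\cF'$. Applying \eqref{eq:sud} to $\cF'$, we obtain
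\begin{equation}\label{eq:red}
e_{Ck}(\cM_\sigma,\rho)\lesssim s^{-1/2}\,\E\rho(\Xi),\qquad \Xi_{tj}=\max(t,s)^{-\sigma}\xi_{tj}.
\end{equation}

\emph{The Gaussian average.} We can write $\rho(\Xi)=\sup_{g\in G}|Q_g\xi|$ with $Q_g:\R^{d^2}\to\R^d$. The rows of $Q_g$ are supported on disjoint blocks of $d$ coordinates, and row $t$ equals $d^{-1}\max(t,s)^{-\sigma}g^{(t)}$ on its block. Clipping is a contraction, so $\|Q_g-Q_h\|\le d^{-1}s^{-\sigma}|g-h|$. Also,
\[
\E\sup_{g\in G}\sum_jg_j\xi_j=d\,\E\|\xi\|_{L_q^d}\le d\sqrt q.
\]
The second term of \eqref{eq:kmr} is therefore $O(s^{-\sigma})$. For the first term, we have
\[
\|Q_g\|_{\rm F}^2\le d^{-2}\sum_jA(L_j),\qquad A(L)=\sum_{t=1}^dt^{-2\sigma}\min(L,k/t)^{2-2v}.
\]
If $s\le L\le d$, split the sum at $t=k/L$. Since $2\sigma<1$ and $2\sigma+2-2v>1$, we get from \eqref{eq:hyp} that
\[
A(L)\lesssim L^{2-2v}(k/L)^{1-2\sigma}\le Lk\Delta^2.
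\]
If $L<s$, then $A(L)\lesssim L^{2-2v}d^{1-2\sigma}\le Ls^{1-2v}d^{1-2\sigma}\le Lk\Delta^2$. Summing over $j$ gives $\|Q_g\|_{\rm F}^2\lesssim s\Delta^2$.

By \eqref{eq:kmr}, $\E\rho(\Xi)\lesssim\sqrt s\,\Delta+s^{-\sigma}$. Substitution into \eqref{eq:red} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opp}}

Let $d=2n$ and $T=\E\,x\otimes y\in B_\wedge$. Choose positive integers $a_i\ge n\E|x_i|^p$ with sum $d$. Define $J_a:\ell_p^n\to L_p^d$ by multiplying coordinate $i$ by $(d/a_i)^{1/p}$ and repeating it $a_i$ times. This is an isometric embedding, and every coordinate of $\tilde x=J_ax$ has $p$th absolute moment at most $2$. Define $J_b:\ell_q^n\to L_q^d$ and $\tilde y=J_by$ in the same way. Since $q>2$, we have $\E\tilde y_j^2\le2$ for all $j$.

Let $(h_t)$ be a basis given by Lemma~\ref{lem:ell} for $\tilde x$. There are at most $2^{Cns}$ triples $(a,b,(h_t))$, so it suffices to cover the set of all $T$ associated with one triple. Let $\Phi$ be the linear map that applies $J_a\otimes J_b$ and then expresses each column in the basis $(h_t)$. Since $\|\cdot\|_{L_p^d}\le\|\cdot\|_{L_2^d}$, we have $\|S\|_\vee\le\|\Phi S\|_\star$ for every $S\in\ell_p^n\otimes\ell_q^n$.

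Column $j$ of $(J_a\otimes J_b)T$ is $\E\,\tilde y_j\tilde x$. By the Cauchy--Schwarz inequality and \eqref{eq:ell},
\[
\langle\E\,\tilde y_j\tilde x,f\rangle\le C\Big(\sum_tt^{-2u}\langle f,h_t\rangle^2\Big)^{1/2}+Cs^{-1/2}\|f\|_{L_2}.
\]
The right-hand side is the support function of the sum of an ellipsoid and a ball. Hence
\[
\Phi T\in C\cM_u+Cs^{-1/2}\cM_0.
\]
With $2^{Cds}$ balls, Lemma~\ref{lem:cols} covers the first summand at radius $O(s^{-1/2-u}+d^{-v}s^{-u}+d^{-u}s^{-v})$ and the second at radius $O(s^{-1/2-v})$. Adding the two covers proves the proposition. \qed

\section{Matching lower bounds}\label{sec:lower}

All terms of \eqref{eq:main} are attained on coordinate blocks.

\begin{lemma}\label{lem:lower}
Let $1\le p,q\le\infty$, and let $a\le m$ and $b\le n$ be positive integers. Then
\[
e_k(\ell_p^m,\ell_q^n)\ge\frac{2^{-k/(ab)}}{8e}\,\big(a^{-u}+b^{-1/2}\big)\big(a^{-1/2}+b^{-v}\big).
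\]
\end{lemma}

\begin{proof}
Coordinate inclusions and projections are contractions for both tensor norms. We may thus assume that $(m,n)=(a,b)$ and, after rescaling, work in $L_p^a\otimes L_q^b$. Writing a matrix as the sum of its rows gives $\|T\|_\wedge\le a^u\max|T_{ij}|$. By \eqref{eq:khin}, also $\|T\|_\wedge\le\sqrt{2b}\max|T_{ij}|$. So $B_\wedge$ contains the cube $\max(a^{-u},(2b)^{-1/2})[-1,1]^{ab}$.

Apply the same two bounds to $L_{p'}^a\otimes L_{q'}^b$, with rows and columns interchanged. By duality,
\[
\|T\|_{L_1^{ab}}\le\min(\sqrt{2a},b^v)\,\|T\|_\vee.
\]
The unit ball of $L_1^{ab}$ has volume at most $(2e)^{ab}$. The assertion now follows from the inequality $e_k\ge2^{-k/(ab)}(\vol B_\wedge/\vol B_\vee)^{1/(ab)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Formula \eqref{eq:corner} is proved in Appendix~\ref{app:corner}. For $1\le s\le n$, the right-hand side of \eqref{eq:main} is comparable to
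\[
\psi(s)=s^{-1/2-u}+s^{-1/2-v}+n^{-v}s^{-u}+n^{-u}s^{-v}.
\]
Lemma~\ref{lem:lower} with $(a,b)=(\lceil s\rceil,n)$ and $(n,\lceil s\rceil)$ gives $e_k\gtrsim\psi(s)$.

For integer $s$, we have $e_{Cns}\lesssim\psi(s)$ by
\begin{itemize}
\item Proposition~\ref{prop:opp}, if $1<p<2<q<\infty$;
\item Proposition~\ref{prop:same}, for all other pairs with $1<q<\infty$;
\item Proposition~\ref{prop:infty} with $P=\min(p,2)$, if $p<q=\infty$.
\end{itemize}
The constant in the index can be removed. Indeed, $e_k\le1\le\psi(1)$, and $\psi$ changes by a bounded factor when $s$ does. This proves \eqref{eq:main}.

For $k\le n$, use $e_k\le1$ and Lemma~\ref{lem:lower} with $(a,b)=(1,n)$. For $k\ge n^2$, use \eqref{eq:tail} and Lemma~\ref{lem:lower} with $a=b=n$, noting that $e_{n^2}\asymp\psi(n)$ in all cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:int}]
By Theorem~\ref{thm:main}, $\cE\asymp\sum_s\sqrt{ns}\,e_{ns}$, where $s$ ranges over the powers of two in $[1,n]$. The first term of \eqref{eq:main} contributes $\sqrt n$ if $\alpha>0$, and $\sqrt n\log(2n)$ if $\alpha=0$. The second term is dominated by the first if $\beta\ge1/2$. Otherwise it contributes $n^{1-\alpha-\beta}=n^{1/p-1/q}$. Finally, \eqref{eq:corner} sums to $\sqrt n\log^{3/2}(2n)$.
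\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
The upper bound on $e_k$ is Proposition~\ref{prop:infty} with $P=2$. For the lower bound, apply Lemma~\ref{lem:lower} with $u=1/2$ and $v=0$ to a block with sides $\max(m,n)$ and $\lceil k/\max(m,n)\rceil$. Summing over $k$ and using \eqref{eq:tail} gives the entropy integral.
\end{proof}

\section{Entropy estimates for general Banach spaces}\label{sec:general}

The Grothendieck numbers of a Banach space $Y$ are
\[
\Gamma_r(Y)=\sup\big\{|\det(g_i(y_j))_{i,j\le r}|^{1/r}: y_j\in B_Y,\ g_i\in B_{Y^*}\big\}.
\]
Pisier \cite{PisWH}, \cite[Chapters~12 and~15]{PisBook} showed that each of the following conditions characterizes weak Hilbert spaces.
\begin{itemize}
\item[(W1)] There are $\theta\in(0,1)$ and $\lambda$ such that every finite-dimensional $E\subset Y$ contains a subspace $F$ with $\dim F\ge\theta\dim E$ that is $\lambda$-isomorphic to a Euclidean space and $\lambda$-complemented in $Y$.
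\item[(W2)] $\sup_r\Gamma_r(Y)<\infty$.
\end{itemize}
We also use two classical facts about type. If $Y$ has no type $P>1$, then it contains $2$-isomorphic copies of every $\ell_1^n$ \cite{MP}. If $Y$ has type $P>1$, then its $r$-dimensional subspaces have Banach--Mazur distance $o(\sqrt r)$ from $\ell_2^r$, uniformly \cite{MW}. In the latter case, Hadamard's inequality gives $\Gamma_r(Y)=o(\sqrt r)$.

\begin{lemma}\label{lem:rank}
Let $E\subset Y$ be finite-dimensional. Every $T\in B_{X\pt E}$ is within injective distance $\Gamma_r(Y)\sqrt{e/r}$ of a tensor of rank less than $r$.
\end{lemma}

\begin{proof}
Write $T=\E\,x\otimes y$ on a probability space $\Omega$. Successively choose $g_i\in B_{E^*}$ to maximize the distance $\rho_i$, in $L_2(\Omega)$, from $g_i(y)$ to the span of $g_1(y),\dots,g_{i-1}(y)$. The numbers $\rho_i$ are nonincreasing. Let $y_1,\dots,y_r$ be independent copies of $y$. The Cauchy--Binet formula and the Hahn--Banach theorem give
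\[
\rho_r^{2r}\le\det\big(\E\,g_i(y)g_j(y)\big)_{i,j\le r}=\frac1{r!}\,\E\det\big(g_i(y_j)\big)^2\le\frac{\Gamma_r(Y)^{2r}}{r!}.
\]
Let $\Pi$ be the orthogonal projection onto the span of $g_1(y),\dots,g_{r-1}(y)$. The form $(f,g)\mapsto\E[f(x)\,\Pi g(y)]$ has rank less than $r$ and is within $\rho_r$ of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $N=\dim X+\dim E$, and view tensors as operators from $X^*$ to $E$. Consider the operators that factor through $\ell_2^r$ with constant at most $\Lambda$. Taking a net for each of the two factors shows that this set has an $\epsilon$-net of size at most
\begin{equation}\label{eq:fac}
(1+4\Lambda/\epsilon)^{rN}.
\end{equation}

\emph{Part (a).} Suppose that $Y$ has type $P>1$, and let $0<\epsilon<1$. By Lemma~\ref{lem:rank}, there is $r=r(Y,\epsilon)$ such that every $T\in B_\wedge$ is within $\epsilon$ of an operator of rank less than $r$ and norm at most $2$. By John's theorem, \eqref{eq:fac} applies with $\Lambda=2\sqrt r$. Hence $\delta_Y(s)\le2\epsilon$ for large $s$. If $Y$ has no type $P>1$, then Lemma~\ref{lem:lower} gives $\delta_Y(n)\gtrsim e_{2n^2}(\ell_1^n,\ell_\infty^n)\gtrsim1$ for every $n$.

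\emph{Part (b), sufficiency.} Let $Y$ be a weak Hilbert space. Let $h(r,\epsilon)$ be the logarithm of the $\epsilon$-covering number of the operators of rank at most $r$ in $B_\vee$. For such an operator $T$, apply (W1) to its range, and let $\Pi$ be the projection onto $F$. Then $\Pi T$ factors through a Euclidean space of dimension at most $r$ with constant $\lambda^2$. The remainder $(I-\Pi)T$ takes values in $E$, has rank at most $(1-\theta)r$, and has norm at most $1+\lambda$. Thus
\[
h(r,\epsilon)\le rN\log\Big(1+\frac{8\lambda^2}\epsilon\Big)+h\Big((1-\theta)r,\frac{\epsilon}{2+2\lambda}\Big).
\]
Since $h(r,\epsilon)=0$ for $r<1$, iteration gives $h(r,\epsilon)\lesssim rN\log(2/\epsilon)$ for $\epsilon\le1$.

Now let $T\in B_\wedge$ and $s=2^J$. By Lemma~\ref{lem:rank} and (W2), there are $T_0=0,T_1,\dots,T_J$ with $\operatorname{rank}T_i<2^i$ and $\|T-T_i\|_\vee\lesssim2^{-i/2}$. Cover the possible differences $T_i-T_{i-1}$ at radius $2^{i-J}s^{-1/2}$. The logarithm of the total number of choices is at most
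\[
C\sum_{i\le J}2^iN(1+J-i)\lesssim sN,
\]
and the total error is $O(s^{-1/2})$. As $\delta_Y$ is nonincreasing, $\delta_Y(s)=O(s^{-1/2})$.

\emph{Part (b), necessity.} Let $y_1,\dots,y_n\in B_Y$ and $g_1,\dots,g_n\in B_{Y^*}$ satisfy $D:=|\det(g_i(y_j))|^{1/n}>0$. Identify $E=\operatorname{span}(y_j)$ with $\R^n$ through the basis $(y_j)$, and put $V=(\vol B_E)^{1/n}$. If $\delta_Y(n)\lesssim n^{-1/2}$, then every $n$-dimensional $X$ satisfies
\begin{equation}\label{eq:vols}
(\vol B_\wedge)^{1/n^2}\lesssim n^{-1/2}(\vol B_\vee)^{1/n^2}.
\end{equation}
We regard tensors as $n$-tuples $(z_l)$ of vectors in $E$.

For $X=\ell_\infty^n$, we have $B_\vee=(B_E)^n$, and $B_\wedge$ contains $\frac1n\sum_jw_j\otimes y_j$ for all $w_j\in[-1,1]^n$. These tensors form a cube of side $2/n$, so \eqref{eq:vols} gives $V\gtrsim n^{-1/2}$.

For $X=\ell_1^n$, we have
\[
B_\wedge\supset(n^{-1}B_E)^n,\qquad B_\vee\subset\Big\{(z_l):\sum_{i,l}|g_i(z_l)|\le n\Big\}.
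\]
The last set has volume at most $(2e/(nD))^{n^2}$, so \eqref{eq:vols} gives $VD\lesssim n^{-1/2}$. Together, the two estimates give $D\lesssim1$, which is (W2).
\end{proof}

\section{Discussion}\label{sec:disc}

For square matrices, the entropy estimate used in \cite{LSJR} extends to $\ell_p\otimes\ell_q$ precisely in the strip $|1/p-1/q|\le1/2$, and it needs logarithms only when an exponent is $1$ or $\infty$. Our lower bounds concern approximation against all rank-one test functionals at once. They do not by themselves give lower bounds for estimation from a finite sample.

Two questions remain open. For rectangular matrices, Lemma~\ref{lem:lower} and its transpose give lower bounds, and Corollary~\ref{cor:mixed} shows that they are sharp for the sketching pair. We do not know whether they are sharp for all $m,n$ and all $1<p,q<\infty$. It would also be interesting to know whether $\delta_Y(s)$ decays like a power of $s$ for every space $Y$ of nontrivial type.

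\appendix

\section{Proof of Lemma~\ref{lem:bss}}\label{app:bss}

Let $\Sigma=\E\,w\otimes w$. We choose the vectors one at a time so that
\[
W_N=I+\sum_{l\le N}w_l\otimes w_l-\frac N3\Sigma
\quad\text{satisfies}\quad W_N\succ0,\quad\tr(\Sigma W_N^{-1})\le1.
\]
This holds for $N=0$, because $\tr\Sigma\le1$. Suppose that it holds for $N$, and let $\mu_i\ge0$ be the eigenvalues of $\Sigma W_N^{-1}$. Then $V=W_N-\Sigma/3$ is positive definite, and $\Sigma V^{-1}$ has eigenvalues $\nu_i=\mu_i/(1-\mu_i/3)$. Thus $\sum\nu_i\le3/2$ and $\nu_i-\mu_i\le\nu_i^2/3$. By the Sherman--Morrison formula,
\[
\tr\big(\Sigma(V+w\otimes w)^{-1}\big)=\sum_i\nu_i-\frac{\langle V^{-1}\Sigma V^{-1}w,w\rangle}{1+\langle V^{-1}w,w\rangle}.
\]
The numerator has mean $\sum\nu_i^2$, and the denominator has mean $1+\sum\nu_i<3$. Some value of $w$ therefore makes the fraction at least $\frac13\sum\nu_i^2$. With this value as $w_{N+1}$, the trace is at most $\sum\mu_i\le1$, which completes the induction. The lemma follows from $W_N\succ0$. \qed

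\section{The cases $p=q\in\{1,\infty\}$}\label{app:corner}

We prove \eqref{eq:corner}. Put $\Lambda=\log(en/s)$. The number of integer $n\times n$ matrices $W$ with $\sum|W_{ij}|\le M$ is at most
\begin{equation}\label{eq:count}
\binom{2n^2+M}{M}\le\big(e(1+2n^2/M)\big)^M.
\end{equation}

\noindent\textbf{Upper bound for $p=q=\infty$.} As in Section~\ref{sec:lower}, it suffices to bound $e_{Cns}$ for integer $s$. Every $T\in B_\wedge$ is the mean of a random rank-one sign matrix. Let $\bar T$ be the average of $s$ independent copies, and put $\epsilon=2\sqrt{\Lambda/s}$. Let $W$ be obtained by rounding the entries of $(T-\bar T)/\epsilon$ toward zero. By Hoeffding's inequality,
\[
\E|W_{ij}|\le2\sum_{l\ge1}e^{-2\Lambda l^2}\le(s/n)^2.
\]
Some sample therefore has $\sum|W_{ij}|\le s^2$. Moreover, $\|T-\bar T-\epsilon W\|_\vee\le\epsilon$. There are at most $4^{ns}$ values of $\bar T$ and, by \eqref{eq:count}, at most $2^{Cns}$ values of $W$.

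\medskip\noindent\textbf{Upper bound for $p=q=1$.} Every $T\in B_\wedge$ is the mean of a random matrix $\pm e_i\otimes e_j$. Let $\bar T$ be the average of $nr$ independent copies, where $1\le r\le n$. Hoeffding's inequality and a union bound over the $4^n$ pairs of sign vectors give $\E\|T-\bar T\|_\vee\lesssim r^{-1/2}$. By \eqref{eq:count}, it follows that $e_k\lesssim r^{-1/2}$ whenever $k\ge Cnr\log(en/r)$. Take $r=\lfloor cs/\Lambda\rfloor$ with $c$ small. If this is zero, use $e_k\le1$.

\medskip\noindent\textbf{Lower bounds.} If $n/s$ is below a large absolute constant, apply Lemma~\ref{lem:lower} with $a=b=n$. Otherwise let $r=\lceil12s/\Lambda\rceil$, so that $w=\lfloor n/r\rfloor\ge\sqrt{en/s}$. In each row, fix $r$ disjoint groups of $w$ positions. Consider the matrices that have a single $1$ in each group and zeros elsewhere. By the Gilbert--Varshamov bound, there are at least $w^{nr/6}\ge2^{ns}$ of them that differ pairwise in at least $nr/4$ groups.

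Let $T\ne T'$ be two of these matrices. For $p=q=\infty$, we have $\|T\|_\wedge\le\sqrt{2r}$ by \eqref{eq:khin}, and $\|T-T'\|_\vee=1$. For $p=q=1$, we have $\|T\|_\wedge=nr$. The matrix $T-T'$ has at least $nr/2$ entries equal to $\pm1$, and at most $2r$ in each row, so \eqref{eq:khin} gives $\|T-T'\|_\vee\ge n\sqrt r/4$. In both cases,
\[
e_{ns}\gtrsim r^{-1/2}\gtrsim\min\big(1,\sqrt{\Lambda/s}\big).
\]
This completes the proof of \eqref{eq:corner}. \qed

\end{document}
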